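\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbf R}
\newcommand{\UU}{\mathbf U}
\newcommand{\CC}{\mathbf C}
\newcommand{\Ball}{\mathfrak B_\mu}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ue}{\underline{\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{A Short Proof of Convergence and Rate for the Stochastic
Primal-Dual Coordinate Method with Large Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Zhao (2019) proposed a stochastic primal-dual coordinate method for
Composite Optimization with Composite Cone-constraints (COCC). We give a short,
self-contained proof of their theorems on its almost sure convergence and its
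$O(1/t)$ expected rate. We compare the primal and the dual step with the same
value of the augmented Lagrangian, and we handle the cone by freezing the slack
variable. The result is one inequality that holds on every sample path, for all
test points at once. It yields both theorems, and also an almost sure $O(1/t)$
rate. Three examples show where the original statements must be made precise.
\end{abstract}

\section{Introduction}
Block coordinate methods suit very large convex problems because an iteration
changes only a few variables. When a constraint couples the blocks, the block
update can be paired with a multiplier update. This paper concerns one such
method for Composite Optimization with Composite Cone-constraints (COCC):
\[
\mbox{(P):}\qquad \min_{u\in\UU}\ F(u)=G(u)+J(u)
\qquad\mbox{s.t.}\qquad \Theta(u)=\Omega(u)+\Phi(u)\in-\CC .
\]
Here $\CC\subset\RR^m$ is a closed convex cone, and
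$\UU=\UU_1\times\dots\times\UU_N\subset\RR^n$ is closed and convex. The terms
$G$ and $\Omega$ are smooth. The terms $J$ and $\Phi$ may be nonsmooth, but they
are \emph{additive}: $J(u)=\sum_iJ_i(u_i)$ and $\Phi(u)=\sum_i\Phi_i(u_i)$.

\subsection{Related works}
Without coupling constraints, randomized block descent was analyzed by
Nesterov~\cite{Nes}, Richt\'arik and Tak\'a\v c~\cite{RT}, and Lu and
Xiao~\cite{LX}. From this literature we take the device of comparing a block
update with the update of all blocks.

With constraints, Gao, Xu and Zhang~\cite{GXZ} treated linear equations and
Xu~\cite{Xu} treated smooth inequalities. Hamedani et al.~\cite{HJAS} covered
smooth cone constraints by a different method, with dual momentum. Zhu and
Zhao~\cite{ZZ} randomized the auxiliary problem principle~\cite{CZ,VAPP} and
obtained the Stochastic Primal-Dual Coordinate method with Large step size
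(SPDCL) for (P). Their later paper~\cite{ZZ20} on linear constraints follows the
same plan of proof and also uses the update of all blocks. We know of no other
analysis of SPDCL for (P).

Alacaoglu, Fercoq and Cevher~\cite{AFC} pointed out, for a related method, that
an expected gap bound at each fixed test point does not bound the expected
supremum. They closed this gap with an auxiliary sequence in the manner
of~\cite{NJLS}; see also~\cite{XL}. Like them, we separate the part of the noise
that is linear in the test point, but we need no auxiliary sequence.

\subsection{Main contributions and outline of this paper}
Our Theorems~\ref{thm:as} and~\ref{thm:rate} are the main results of~\cite{ZZ},
numbered 3 and 4 there. Let $L$ and $L_\gamma$ be the ordinary and the augmented
Lagrangian, let $q^k$ be the multiplier used in the primal step, and put
$\theta=(N-1)/N$. The proof is the chain
\[
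\theta L_\gamma(u^{k+1},p^{k+1})+\tfrac1NL(u^{k+1},p)
\ \lesssim\ L_\gamma(u^{k+1},p^k)\ \lesssim\
\theta L_\gamma(u^k,p^k)+\tfrac1NL(u,q^k),
\]
where $\lesssim$ hides only telescoping terms and one martingale difference.
Three choices make it short.
\begin{itemize}
\item In~\cite{ZZ} the gap is split at $L(u^{k+1},q^k)$. Two projected
multipliers must then be compared, by a projection inequality imported
from~\cite{VAPP}, and error terms must be cancelled between the two halves. We
split at $L_\gamma(u^{k+1},p^k)$. Each half then involves one projected
multiplier and closes by itself.
\item Every estimate on $L_\gamma$ comes from freezing its slack variable. Its
differentiability and its duality theory are not used.
\item The noise is kept as an explicit term. We can therefore maximize over the
multiplier, or pass to a cluster point, on each sample path. The separate
estimate for cluster points \cite[Lemma~3(iv)]{ZZ} disappears, together with
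the growth condition on $\partial J$ that it requires.
\end{itemize}
The Lyapunov function, the constants, and the idea of adding $\theta$ times the
estimate at a saddle point are due to Zhu and Zhao.

Three points in the statements of~\cite{ZZ} have to be made precise.
\begin{enumerate}
\item The core function must be additive, so that only the drawn block moves.
The proof in~\cite{ZZ} uses this, and the stated bounds fail without it
(Example~\ref{ex:K}).
\item The rates in~\cite{ZZ} contain an unspecified lower bound $\ue>0$ on the
step sizes. A random bound always exists, but a constant one need not
(Example~\ref{ex:eps}). We keep $\ue$ inside the expectation, which gives the
inequalities of~\cite{ZZ}, with the same constants, whenever $\ue$ is constant.
When no constant bound exists, we do not decide whether the unweighted
expectations are $O(1/t)$. The rate still holds almost surely
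(Remark~\ref{rem:hp}).
\item The bifunction estimate is stated in~\cite{ZZ} for all random test
points. It is false for some lower bounds $\ue$ (Example~\ref{ex:kappa}). We
prove it for every $\ue$ below an explicit multiple of the infimum of the step
sizes.
\end{enumerate}

Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:alg} recalls
the method. Sections~\ref{sec:conv} and~\ref{sec:rate} prove convergence and the
rate. The Appendix contains the proof of the one-step estimate, two boundary
cases and the examples. No proof depends on the examples.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and assumptions}
Norms are Euclidean. Let $\CC^*=\{y:\ip yx\ge0\ \forall x\in\CC\}$, let $\Pi$ be
the projection on $\CC^*$, and let $L(u,p)=F(u)+\ip p{\Theta(u)}$.

\begin{assumption}\label{as:1}
\begin{itemize}
\item[(i)] $J$ is finite, convex and lower semicontinuous on $\UU$.
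\item[(ii)] $G$ is convex and has a $B_G$-Lipschitz gradient on $\UU$.
\item[(iii)] For $q\in\CC^*$, the functions $\ip q\Omega$ and $\ip q\Phi$ are
convex on $\UU$. The map $\Omega$ is differentiable, and there is $T\ge0$ with
$\ip q{(\nabla\Omega(u)-\nabla\Omega(v))(u-v)}\le T\|q\|\|u-v\|^2$ for all
$u,v\in\UU$ and $q\in\CC^*$.
\item[(iv)] $\Theta$ is Lipschitz on $\UU$ with constant $\tau>0$.
\item[(v)] $L$ has a saddle point $(u^*,p^*)$ on $\UU\times\CC^*$.
\end{itemize}
\end{assumption}

These conditions follow from \cite[Assumption~1]{ZZ}, where our $T$ is the norm
of the vector $T$. We fix the saddle point and put $F^*=F(u^*)$. Since $p^*$
maximizes $\ip\cdot{\Theta(u^*)}$ on the cone $\CC^*$, we have
$\Theta(u^*)\in-\CC$ and $\ip{p^*}{\Theta(u^*)}=0$. Thus
\begin{equation}\label{saddle}
L(u^*,p)\le F^*\le L(u,p^*)\qquad(u\in\UU,\ p\in\CC^*).
\end{equation}

\subsection{Projection on a convex cone}
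Moreau's decomposition~\cite{Mor} states that, for each $y\in\RR^m$, the vector
$\Pi(y)-y$ lies in $\CC$ and is orthogonal to $\Pi(y)$. Consequently
\begin{equation}\label{support}
\ip py\le\|p\|\,\|\Pi(y)\|\qquad(p\in\CC^*),
\end{equation}
with equality when $p$ is a nonnegative multiple of $\Pi(y)$.

\subsection{Augmented Lagrangian}
Fix $\gamma>0$. We use the classical slack form~\cite{Roc} of the augmented
Lagrangian,
\begin{equation}\label{AL}
L_\gamma(u,p)=F(u)+\min_{r\in\Theta(u)+\CC}
\Big\{\ip pr+\frac\gamma2\|r\|^2\Big\}\qquad(u\in\UU,\ p\in\RR^m).
\end{equation}

\begin{lemma}[Frozen slack]\label{lem:AL}
Let $q=\Pi(p+\gamma\Theta(u))$. The minimum in~\eqref{AL} is attained at
$r=(q-p)/\gamma$. For $v\in\UU$, $p'\in\RR^m$ and $y\in\CC^*$,
\begin{itemize}
\item[(i)] $L_\gamma(v,p)\le L(v,q)-\frac\gamma2\|r\|^2
+\frac\gamma2\|\Theta(v)-\Theta(u)\|^2$, with equality at $v=u$;
\item[(ii)] $L_\gamma(u,p')\le L_\gamma(u,p)+\ip{p'-p}r$;
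\item[(iii)] $L(u,y)\le L_\gamma(u,p)+\ip{y-p}r-\frac\gamma2\|r\|^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By Moreau's decomposition, the slack $r-\Theta(u)$ lies in $\CC$ and is
orthogonal to $q=p+\gamma r$. Hence, for all $d\in\RR^m$,
\[
\ip p{r+d}+\frac\gamma2\|r+d\|^2
=\ip q{\Theta(u)+d}-\frac\gamma2\|r\|^2+\frac\gamma2\|d\|^2 .
\]
If $r+d\in\Theta(u)+\CC$, then $\ip qd=\ip q{r+d-\Theta(u)}\ge0$. So $r$ is the
minimizer. The choice $d=\Theta(v)-\Theta(u)$ makes $r+d$ admissible for
$L_\gamma(v,p)$, which gives (i). The vector $r$ is admissible for
$L_\gamma(u,p')$, which gives (ii). The right side of (iii) equals
$F(u)+\ip yr$, and $\ip y{r-\Theta(u)}\ge0$.
\end{IEEEproof}

Since $r$ is continuous in $(u,p)$, the function $L_\gamma$ is lower
semicontinuous.

\section{Stochastic primal-dual coordinate method}\label{sec:alg}
\begin{assumption}\label{as:2}
The core function $K(u)=\sum_iK_i(u_i)$ is $\beta$-strongly convex and has a
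$B$-Lipschitz gradient on $\UU$.
\end{assumption}

Put $D(u,v)=K(u)-K(v)-\ip{\nabla K(v)}{u-v}$, so that
$D(u,v)\ge\frac\beta2\|u-v\|^2$. Expanding the definition gives the three-point
identity~\cite{CT}
\begin{equation}\label{three}
\ip{\nabla K(v)-\nabla K(w)}{v-u}=D(v,w)+D(u,v)-D(u,w).
\end{equation}
Let $\rho=\gamma/(2N-1)$ and $\mu>\|p^*\|$. Let $\mathcal P_\mu$ be the
projection on $\Ball=\{p:\|p\|\le\mu\}$.

\medskip\noindent\rule{\linewidth}{1pt}\\
\textbf{SPDCL}~\cite{ZZ}. Start from $u^0\in\UU$, $p^0\in\Ball$ and
$\epsilon^{-1}>0$. For $k=0,1,\dots$, draw $i=i(k)$ uniformly from
$\{1,\dots,N\}$, independently of the past, and set
\begin{align*}
q^k&=\Pi\big(p^k+\gamma\Theta(u^k)\big),\qquad
\epsilon^k=\min\Big\{\epsilon^{k-1},\frac{\beta}{2(B_G+T\|q^k\|+\gamma\tau^2)}\Big\},\\
u^{k+1}&=\arg\min_{v\in\UU}\ \ip{\nabla_iG(u^k)}{v_i}+J_i(v_i)
+\ip{q^k}{\nabla_i\Omega(u^k)v_i+\Phi_i(v_i)}+\frac1{\epsilon^k}D(v,u^k),\\
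p^{k+1}&=\mathcal P_\mu\Big(p^k+\frac\rho\gamma
\big[\Pi\big(p^k+\gamma\Theta(u^{k+1})\big)-p^k\big]\Big).
\end{align*}
\noindent\rule{\linewidth}{1pt}\medskip

The method is stated in~\cite{ZZ} for any $p^0\in\RR^m$, although the proof
there uses $p^0\in\Ball$. Appendix~\ref{app:bdry} covers the other starting
points.

Define the convex additive model
\[
\ell_k(v)=L_\gamma(u^k,p^k)
+\ip{\nabla G(u^k)+\nabla\Omega(u^k)^{\top}q^k}{v-u^k}
+J(v)-J(u^k)+\ip{q^k}{\Phi(v)-\Phi(u^k)},
\]
and let $\hat u^k$ minimize $\epsilon^k\ell_k+D(\cdot,u^k)$ on $\UU$. Then
$u^{k+1}$ takes block $i(k)$ from $\hat u^k$ and its other blocks from $u^k$.
Write $\EE_k$ for the expectation given $i(0),\dots,i(k-1)$. Every additive
function $f$ determined by these draws satisfies
\begin{equation}\label{avg}
\EE_kf(u^{k+1})=\theta f(u^k)+\tfrac1Nf(\hat u^k),\qquad\theta=\tfrac{N-1}N .
\end{equation}
Each iterate takes finitely many values, so functions of finitely many iterates
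are integrable.

\section{Convergence analysis}\label{sec:conv}
We apply~\eqref{avg} to the additive function
\[
\Psi_k^u(v)=\epsilon^k\ell_k(v)+\ip{\nabla K(v)-\nabla K(u^k)}{v-u},
\]
where $u\in\UU$ is a test point. The noise of step $k$ and its partial sums are
\[
\zeta_k(u)=\Psi_k^u(u^{k+1})-\theta\Psi_k^u(u^k)-\tfrac1N\Psi_k^u(\hat u^k),
\qquad M_t(u)=\sum_{k=0}^t\zeta_k(u).
\]
For fixed $u$, the sequence $M_t(u)$ is a martingale of mean zero. Noting that
$\frac1{2N\rho}=\frac{1+\theta}{2\gamma}$, we also put
\begin{align*}
H_k(p)&=\theta\big[L_\gamma(u^k,p^k)-F^*\big]+\frac{1+\theta}{2\gamma}\|p-p^k\|^2,
&\Lambda_0&=D(u^*,u^0)+\epsilon^0H_0(p^*),\\
e_k&=L_\gamma(u^k,p^k)-F^*+\frac1{2\gamma}\|p^*-p^k\|^2,
&S_k&=\frac\beta4\|u^{k+1}-u^k\|^2+\frac{\epsilon^k}{2N\gamma}\|q^k-p^k\|^2 .
\end{align*}
Take $y=p^*$ in Lemma~\ref{lem:AL}(iii), use~\eqref{saddle} and complete the
square. This gives
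\begin{equation}\label{pos}
e_k\ge\frac1{2\gamma}\|p^*-q^k\|^2\ge0,\qquad\mbox{and so}\qquad
H_k(p^*)=\theta e_k+\frac1{2\gamma}\|p^*-p^k\|^2\ge0 .
\end{equation}

\begin{lemma}[Pathwise estimate of bifunction values]\label{lem:step}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the following hold on every sample
path, for all $k\ge0$, $u\in\UU$ and $p\in\CC^*\cap\Ball$:
\begin{itemize}
\item[(i)] $\epsilon^k\big[L_\gamma(\hat u^k,p^k)-L(u,q^k)\big]
\le D(u,u^k)-D(u,\hat u^k)$;
\item[(ii)] $\frac{\epsilon^k}N\big[L(u^{k+1},p)-L(u,q^k)\big]+S_k
\le D(u,u^k)-D(u,u^{k+1})+\epsilon^k\big[H_k(p)-H_{k+1}(p)\big]+\zeta_k(u)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:step}.
\end{IEEEproof}

The step sizes do not increase, so every nonnegative sequence $(a_k)$ satisfies
\begin{equation}\label{abel}
\sum_{k=0}^t\epsilon^k(a_k-a_{k+1})\le\epsilon^0a_0 .
\end{equation}
We also use Ville's inequality~\cite{Vil}: a nonnegative martingale $(X_t)$
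satisfies $\PP(\sup_tX_t\ge a)\le\EE X_0/a$ for all $a>0$.

\begin{theorem}[Almost sure convergence]\label{thm:as}
Under Assumptions~\ref{as:1} and~\ref{as:2}, with probability one:
\begin{itemize}
\item[(i)] $\sum_k\EE_k\|u^{k+1}-u^k\|^2<\infty$ and
$\sum_k\epsilon^k\|q^k-p^k\|^2<\infty$;
\item[(ii)] $\{u^k\}$ is bounded, and $\inf_k\epsilon^k>0$;
\item[(iii)] every cluster point of $\{(u^k,p^k)\}$ is a saddle point of $L$ on
$\UU\times\CC^*$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Sum Lemma~\ref{lem:step}(ii) at $(u^*,p^*)$. By~\eqref{saddle}, \eqref{pos}
and~\eqref{abel},
\begin{equation}\label{X}
D(u^*,u^{t+1})+\sum_{k=0}^tS_k\le X_t:=\Lambda_0+M_t(u^*).
\end{equation}
So $X_t$ is a nonnegative martingale of mean $\Lambda_0$, and
$\EE\sum_k\EE_kS_k=\sum_k\EE S_k\le\Lambda_0$. This proves (i).

(ii) By Ville's inequality, $\sup_tX_t<\infty$ almost surely. Then~\eqref{X}
bounds $\{u^k\}$. Hence $\{q^k\}$ is bounded and $\inf_k\epsilon^k>0$.

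(iii) Fix a path on which (i) and (ii) hold, and a subsequence along which
$(u^k,p^k)\to(\tilde u,\tilde p)$. We have $q^k-p^k\to0$, so
$\tilde p=\Pi(\tilde p+\gamma\Theta(\tilde u))\in\CC^*$. By~\eqref{avg},
$\|\hat u^k-u^k\|^2=N\EE_k\|u^{k+1}-u^k\|^2\to0$. It follows that
\[
L(\tilde u,y)\le L_\gamma(\tilde u,\tilde p)\le L(u,\tilde p)
\qquad(u\in\UU,\ y\in\CC^*).
\]
The first inequality is Lemma~\ref{lem:AL}(iii) with $r=0$. The second is the
lower limit of Lemma~\ref{lem:step}(i), divided by $\epsilon^k$, along the
subsequence. Thus $(\tilde u,\tilde p)$ is a saddle point.
\end{IEEEproof}

\section{Convergence rate analysis}\label{sec:rate}
With $\sigma_t=\sum_{k=0}^t\epsilon^k$, define
\[
\bar u_t=\frac1{\sigma_t}\sum_{k=0}^t\epsilon^ku^{k+1},\qquad
\bar p_t=\frac1{\sigma_t}\sum_{k=0}^t\epsilon^kq^k,\qquad
\Gamma_t(u,p)=L(\bar u_t,p)-L(u,\bar p_t).
\]
Put $h_0=\theta D(u^*,u^0)+\theta(1+\theta)\epsilon^0e_0\ge0$. The constants
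of~\cite{ZZ} are
\[
h_3(u,p)=D(u,u^0)+\frac{\epsilon^0}\gamma\|p-p^0\|^2+h_0,\qquad
d_3=\max_{p\in\Ball}h_3(u^*,p).
\]
Let $\kappa=h_0/\big(h_0+(2+6B^2/\beta^2)\Lambda_0\big)$ if $h_0>0$, and
$\kappa=1$ otherwise.

\begin{theorem}[Expected primal suboptimality and expected feasibility]
\label{thm:rate}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\ue$ be a constant or a
random variable with $0<\ue\le\inf_k\epsilon^k$ almost surely. Then the
following hold for all $t\ge0$.
\begin{itemize}
\item[(i)] Boundedness:
$\EE\big[\ue\,\|\bar u_t-u^*\|^2\big]\le2\epsilon^0\Lambda_0/\beta$. For
constant $\ue$, it follows that
$\|\EE\bar u_t\|\le\big(2\epsilon^0\Lambda_0/(\beta\ue)\big)^{1/2}+\|u^*\|$.
\item[(ii)] Bifunction values: if $\ue\le\kappa\inf_k\epsilon^k$, then every
random $(u,p)\in\UU\times(\CC^*\cap\Ball)$ with $\EE h_3(u,p)<\infty$ satisfies
\[
\EE\big[\ue\,\Gamma_t(u,p)\big]\le\frac{N\,\EE h_3(u,p)}{t+1}.
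\]
The factor $\kappa$ is not needed when $u$ is deterministic and, in addition,
either $\Gamma_t(u,p)\ge0$ or $\sigma_t$ and $\ue$ are deterministic.
\item[(iii)] Feasibility:
$\displaystyle\EE\big[\ue\,\|\Pi(\Theta(\bar u_t))\|\big]
\le\frac{Nd_3}{(\mu-\|p^*\|)(t+1)}$.
\item[(iv)] Primal suboptimality:
$\displaystyle-\frac{\|p^*\|Nd_3}{(\mu-\|p^*\|)(t+1)}
\le\EE\big[\ue\,(F(\bar u_t)-F^*)\big]\le\frac{Nd_3}{t+1}$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:as}(ii), the choice $\ue=\kappa\inf_k\epsilon^k$ always
meets all the conditions. A constant $\ue$ is available if, for example, $T=0$
or $\UU$ is bounded. Dividing by it gives \cite[Theorem~4]{ZZ}.

\begin{IEEEproof}
(i) By convexity,
$\ue\|\bar u_t-u^*\|^2\le\frac{\epsilon^0}{t+1}\sum_{k=0}^t\|u^{k+1}-u^*\|^2$.
By~\eqref{X}, each term of the sum has mean at most $2\Lambda_0/\beta$.

For the other parts, add to Lemma~\ref{lem:step}(ii) $\theta$ times the same
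inequality at $(u^*,p^*)$, whose left side is nonnegative. Sum over $k$ and
apply~\eqref{abel} to
\[
a_k=H_k(p)+\theta H_k(p^*)
=\theta(1+\theta)e_k+\frac{1+\theta}{2\gamma}\|p-p^k\|^2\ge0 .
\]
Since $L$ is convex in $u$ and affine in $p$, and $1+\theta\le2$, we obtain
\begin{equation}\label{master}
\frac{\sigma_t}N\Gamma_t(u,p)+D(u,u^{t+1})+\theta D(u^*,u^{t+1})
\le h_3(u,p)+M_t(u)+\theta M_t(u^*).
\end{equation}
This holds on every path, for all $u\in\UU$ and $p\in\CC^*\cap\Ball$ at once.

(ii) For deterministic $u$, \eqref{master} gives
$\EE[\sigma_t\Gamma_t(u,p)]\le N\EE h_3(u,p)$. Since $\sigma_t\ge(t+1)\ue$, the
last assertion of (ii) follows.

Now let $u$ be random. If $h_0=0$, then all $\zeta_k$ vanish
(Appendix~\ref{app:bdry}) and~\eqref{master} suffices. If $h_0>0$, then
$\theta\ge\frac12$. By the definition of $\zeta_k$,
\begin{equation}\label{Z}
M_t(u)=M_t(u^*)+\ip{Z_t}{u^*-u},\qquad
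Z_t=\sum_{k=0}^t\big[\nabla K(u^{k+1})-\EE_k\nabla K(u^{k+1})\big].
\end{equation}
The increments of $Z_t$ are orthogonal, so~\eqref{X} gives
$\EE\|Z_t\|^2\le B^2\sum_k\EE\|u^{k+1}-u^k\|^2\le4B^2\Lambda_0/\beta$. By
Young's inequality,
\[
\ip{Z_t}{u^*-u}\le\frac\beta2\|u-u^{t+1}\|^2+\frac\beta4\|u^*-u^{t+1}\|^2
+\frac3{2\beta}\|Z_t\|^2 .
\]
The left side of~\eqref{master} absorbs the first two terms, which leaves
\[
\frac{\sigma_t}N\Gamma_t(u,p)\le h_3(u,p)+2X_t+\frac3{2\beta}\|Z_t\|^2 .
\]
The right side is nonnegative. Its mean is at most $\EE h_3(u,p)/\kappa$,
because $h_3\ge h_0$. Since $(t+1)\ue\le\kappa\sigma_t$, this proves (ii).

(iii), (iv) Put $g_t=F(\bar u_t)-F^*+\mu\|\Pi(\Theta(\bar u_t))\|$. Take $u=u^*$
in~\eqref{master} and maximize over $p$. By~\eqref{saddle} and~\eqref{support},
\begin{equation}\label{g}
\sigma_tg_t\le N\big[d_3+(1+\theta)M_t(u^*)\big].
\end{equation}
The same two facts give $F(\bar u_t)-F^*\ge-\|p^*\|\|\Pi(\Theta(\bar u_t))\|$.
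Therefore $g_t\ge(\mu-\|p^*\|)\|\Pi(\Theta(\bar u_t))\|\ge0$, and~\eqref{g}
yields $\EE[\ue\,g_t]\le Nd_3/(t+1)$. These three inequalities, with
$F(\bar u_t)-F^*\le g_t$, give (iii) and (iv).
\end{IEEEproof}

The pathwise form has two further consequences.

\begin{remark}[Almost sure and high probability rates]\label{rem:hp}
The last step of the proof shows that
$|F(\bar u_t)-F^*|+\|\Pi(\Theta(\bar u_t))\|\le(\mu+1)g_t/(\mu-\|p^*\|)$. Let
$\eta\in(0,1)$. With probability at least $1-\eta$ we have
$\sup_tX_t\le\Lambda_0/\eta$. On this event, \eqref{X} and
$\Pi(\gamma\Theta(u^*))=0$ give
$\|q^k\|\le Q_\eta:=\mu+\gamma\tau\sqrt{2\Lambda_0/(\beta\eta)}$ for all $k$.
Then~\eqref{g} gives, for all $t$ simultaneously,
\[
g_t\le\frac{N(d_3+2\Lambda_0/\eta)}{\epsilon_\eta(t+1)},\qquad
\epsilon_\eta=\min\Big\{\epsilon^{0},\frac\beta{2(B_G+TQ_\eta+\gamma\tau^2)}\Big\}.
\]
In particular, suboptimality and infeasibility are $O(1/t)$ almost surely.
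\end{remark}

\begin{remark}[Convergence of the whole sequence]
Suppose $J$ is continuous on $\UU$, as it is under the subgradient bound
of~\cite{ZZ}. The martingales $X_t$ and $Z_t$ are bounded in $L^1$, so they
converge almost surely. By~\eqref{Z}, the series $\sum_k\zeta_k(u)$ then
converges for all $u$ at once. Let $(\tilde u,\tilde p)$ be a cluster point. It
is a saddle point, so~\eqref{saddle} and~\eqref{pos} apply to it. By
Lemma~\ref{lem:step}(ii), the numbers
$V_k=D(\tilde u,u^k)+\epsilon^kH_k(\tilde p)$ satisfy
$0\le V_{k+1}\le V_k+\zeta_k(\tilde u)$, and hence converge. They tend to zero
along a subsequence, because $L_\gamma(\tilde u,\tilde p)=F^*$. Thus
$(u^k,p^k)\to(\tilde u,\tilde p)$ almost surely.
\end{remark}

\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
\emph{Primal step.} Let $f=G+\ip{q^k}\Omega$ and $v\in\UU$. By the equality case
of Lemma~\ref{lem:AL}(i),
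\[
L(v,q^k)-\frac1{2\gamma}\|q^k-p^k\|^2-\ell_k(v)
=f(v)-f(u^k)-\ip{\nabla f(u^k)}{v-u^k}.
\]
By Assumption~\ref{as:1}(ii)--(iii) and integration along $[u^k,v]$, the right
side lies between $0$ and $\frac12(B_G+T\|q^k\|)\|v-u^k\|^2$. Now
Lemma~\ref{lem:AL}(i), Assumption~\ref{as:1}(iv) and the rule for $\epsilon^k$
give
\[
L_\gamma(v,p^k)-\frac\beta{4\epsilon^k}\|v-u^k\|^2\ \le\ \ell_k(v)\ \le\
L(v,q^k)-\frac1{2\gamma}\|q^k-p^k\|^2 .
\]
Combine the left inequality with~\eqref{three}. Combine the right inequality
with the optimality condition of $\hat u^k$, which reads
$\Psi_k^u(\hat u^k)\le\epsilon^k\ell_k(u)$. We get
\begin{align}
\Psi_k^u(v)&\ge\epsilon^kL_\gamma(v,p^k)+\frac\beta4\|v-u^k\|^2+D(u,v)-D(u,u^k),
\label{low}\\
\Psi_k^u(\hat u^k)&\le\epsilon^kL(u,q^k)-\frac{\epsilon^k}{2\gamma}\|q^k-p^k\|^2 .
\label{up}
\end{align}
Taking $v=\hat u^k$ proves (i). Next, insert~\eqref{low} at $v=u^{k+1}$,
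\eqref{up}, and $\Psi_k^u(u^k)=\epsilon^kL_\gamma(u^k,p^k)$ into the definition
of $\zeta_k(u)$:
\begin{equation}\label{primal}
\epsilon^kL_\gamma(u^{k+1},p^k)+S_k
\le\epsilon^k\big[\theta L_\gamma(u^k,p^k)+\tfrac1NL(u,q^k)\big]
+D(u,u^k)-D(u,u^{k+1})+\zeta_k(u).
\end{equation}

\emph{Dual step.} Let $r$ be the minimizer in~\eqref{AL} at $(u^{k+1},p^k)$, so
that $p^{k+1}=\mathcal P_\mu(p^k+\rho r)$. The map $\mathcal P_\mu$ is
nonexpansive and fixes $p^k$ and $p$. Hence
\begin{equation}\label{proj}
\ip{p^{k+1}-p^k}r\le\rho\|r\|^2,\qquad
\ip{p-p^k}r\le\frac{\|p-p^k\|^2-\|p-p^{k+1}\|^2}{2\rho}+\frac\rho2\|r\|^2 .
\end{equation}
Add parts (ii) and (iii) of Lemma~\ref{lem:AL} with weights $\theta$ and $1/N$,
and use~\eqref{proj}:
\[
\theta L_\gamma(u^{k+1},p^{k+1})+\tfrac1NL(u^{k+1},p)
\le L_\gamma(u^{k+1},p^k)+\frac{\|p-p^k\|^2-\|p-p^{k+1}\|^2}{2N\rho}
+\frac{(2N-1)\rho-\gamma}{2N}\|r\|^2 .
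\]
The last term is zero by the choice of $\rho$. Multiplying by $\epsilon^k$ and
adding~\eqref{primal} proves (ii).\hfill$\blacksquare$

\section{Two boundary cases}\label{app:bdry}
\emph{The case $h_0=0$.} We show that all $\zeta_k$ vanish. This is clear if
$N=1$. Otherwise $u^0=u^*$ and $e_0=0$, so $q^0=p^*$ by~\eqref{pos}. Suppose
$(u^k,q^k)=(u^*,p^*)$. The point $u^*$ minimizes $L(\cdot,p^*)$, and hence also
its partial linearization $\ell_k$. So $u^{k+1}=\hat u^k=u^*$, $\zeta_k=0$, and
$p^{k+1}$ lies on the segment $[p^k,p^*]$. The convex set $\Pi^{-1}(p^*)$
contains $p^k+\gamma\Theta(u^*)$ and $p^*+\gamma\Theta(u^*)$. Therefore
$q^{k+1}=p^*$, which completes the induction.

\emph{The case $p^0\notin\Ball$.} Let $\delta>0$ be the distance from $p^0$ to
$\Ball$. In Appendix~\ref{app:step}, only the first inequality of~\eqref{proj}
changes, and only at $k=0$, where it gains the term $\delta\|r\|$. Let $c$ be the
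largest value of $\epsilon^0\delta\|r\|$ over the $N$ first draws. The proofs of
both theorems then hold with $\Lambda_0+c$ and $h_3+2c$ in place of $\Lambda_0$
and $h_3$. So Theorem~\ref{thm:as} is unchanged. Both $\Lambda_0$ and $h_3$ are
at least $\epsilon^0\delta^2/(2\gamma)$, so the added constants cost only a fixed
factor. Hence all bounds of Theorem~\ref{thm:rate} hold as stated once
$\ue\le\kappa'\inf_k\epsilon^k$, for a constant $\kappa'>0$ independent of $t$
and $(u,p)$.

\section{Examples}
In all three examples $\gamma=\mu=1$, the blocks are copies of $\RR$, and
$(u^*,p^*)=(0,0)$.

\begin{example}[A core function that is not additive]\label{ex:K}
Let $N=2$, $G=0$, $J(u)=a(|u_1|+|u_2|)$, $\CC=\RR_+$, $\Theta\equiv-1$ and
$K(u)=\frac12u_1^2+\frac12(4u_1+u_2)^2$. Start from $u^0=(1,0)$ and $p^0=0$. The
step size is a constant $\epsilon$ that does not depend on $a$. If
$a\epsilon\ge1$ and block 1 is drawn twice, then $u^1=u^2=(0,4)$. Hence
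$\EE F(\bar u_1)\ge a$. With $\ue=\epsilon$, Theorem~\ref{thm:rate}(iv) would
give $\EE F(\bar u_1)\le\frac34a+O(1)$, which is false for large $a$.
\end{example}

\begin{example}[No constant lower bound on the step sizes]\label{ex:eps}
Let $N=4$, $u=(x,y,z,w)$, $K=\frac12\|u\|^2$ and $J=0$. Let $G$ be half the
squared distance from $(x,y)$ to $A=\{y\ge x^2\}$. Let $\CC=\{0\}\times\RR_+$ and
$\Theta=\Omega=(s,\sqrt{1+w^2}-2)$, where $s=x+y+z$, and take $T=1$. Start from
$u^0=0$ and $p^0=(1,0)$. Then $w$ and the second components of $p$ and $q$ stay
zero. We treat $p$ and $q=p+s$ as scalars.

Suppose that $\inf_k\epsilon^k\ge c$ almost surely, for a constant $c>0$. Every
finite sequence of draws has positive probability. So along every such sequence
$\epsilon^k\ge c$, $|q|\le Q:=1/(2c)$ and $|s|\le Q+1$.

Repeated draws of $w$ leave $u$ fixed and, if $s\ne0$, bring $p$ to
$\operatorname{sign}s$ in finitely many steps. By inserting them, we can ensure
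that $|p|=1$ and $ps\ge0$, hence $|q|\ge1$, before each draw of $x$, $y$ or $z$.
A draw of $z$ then moves $s$ by at least $c$ against the sign of $q$. Repeating
this, we can reach $q\ge1$ or $q\le-1$, as we wish, without moving $(x,y)$. We
can therefore move $x$ or $y$ by at least $c/2$ in either direction, as long as
the corresponding partial derivative of $G$ is at most $\frac12$ in absolute
value. A move from a point of $A$ has length $\epsilon^k|q|\le\frac12$.

Given $R>0$, raise $y$ above $(R+1)^2$. Then raise $x$ into $[R,R+1]$, and lower
$y$ until $|\partial_yG|>\frac12$. Let $(b,b^2)$ be the projection of $(x,y)$ on
$A$ at that time. We have $(\partial_xG,\partial_yG)=\lambda(2b,-1)$ with
$\lambda>\frac12$, and $x=b(1+2\lambda)$. Thus $\partial_xG>R/2$. One draw of $x$
now changes $s$ by at least $c(R/2-Q)$. For large $R$ this contradicts
$|s|\le Q+1$.
\end{example}

\begin{example}[The factor $\kappa$ cannot be dropped]\label{ex:kappa}
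Let $N=2$, $F=0$, $\CC=\{0\}$, $\Theta(u)=u_1$, $u^0=0$ and $p^0=1$. Fix an
integer $j\ge2$, and put $t+1=4j^2$ and $R=j^2-j$. Let
$K(u)=K_1(u_1)+\frac12u_2^2$, where $K_1$ is $C^1$ and even, $K_1(0)=0$,
$K_1''=B\ge1$ on $(-R/B,R/B)$, and $K_1''=1$ outside this interval. We may take
$\epsilon^k=\ue=\frac12$.

Let $W$ be the event that block 1 occurs fewer than $2R$ times in the first $t+1$
draws. By the central limit theorem, $\PP(W)>1/50$ for large $j$. A draw of
block 1 lowers $K_1'(u_1^k)$ by $q^k/2$. Fix $j$ and let $B\to\infty$. On $W$,
induction gives $|u_1^k|\le R/B$ and $q^k=1+O(1/B)$ for $k\le t$. Take $p=0$, and
take $u=(-j,0)$ on $W$ and $u=0$ elsewhere. Then
\[
\frac{t+1}N\,\EE\big[\ue\,\Gamma_t(u,p)\big]\to j^3\,\PP(W),\qquad
\EE h_3(u,p)\to\Big(j^3-\frac{j^2}2\Big)\PP(W)+\frac{11}{16}.
\]
For large $j$ the first limit exceeds the second. So the inequality in
Theorem~\ref{thm:rate}(ii) can fail for $\ue=\inf_k\epsilon^k$.
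\end{example}

\end{document}
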